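\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\lin}{\mathrm{lin}}
\allowdisplaybreaks

\begin{document}

\title{Two-Level Private Information Retrieval:\\ Improved Bounds and the Capacity for Two Sensitive Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
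\maketitle

\begin{abstract}
In an $(N,T_1:K_1,T_2:K_2)$ two-level private information retrieval (PIR) system, the user's choice among $K_2$ messages is hidden from any $T_2$ of the $N$ servers, and the choice among $K_1$ sensitive messages is hidden from any $T_1\ge T_2$ servers. Zhou, Tian, Sun and Plank introduced this model and bounded its capacity. We determine the capacity for $K_1=2$ and all values of the other parameters. In particular, their unresolved $(3,2:2,1:3)$ system has capacity $11/21$. For general $K_1$, we give a family of closed-form upper bounds whose first member is their bound, and a scheme that strictly outperforms both of their schemes whenever $2\le K_1<K_2$ and $T_2<T_1<N$. The new bounds coincide in two explicit parameter regions. Finally, for $K_1=3$ and $T_2\le N/2$, we determine the optimal rate of linear schemes.
\end{abstract}

\section{Introduction}

The capacity of private information retrieval (PIR) is the largest number of desired symbols that a user can obtain per downloaded symbol while hiding which message is desired. Sun and Jafar found it for replicated servers, first without collusion \cite{SJ1} and then when any $T$ servers may collude \cite{SJ2}. Their models treat all servers alike and all messages alike. Later work has relaxed this uniformity in several directions.
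\begin{enumerate}
\item Colluding sets: The capacity under an arbitrary collusion pattern, common to all messages, was found in \cite{YLK}.
\item Message lengths: Messages of unequal lengths were treated in \cite{VBU}, and with $T$ colluding servers in \cite{NAU}.
\item Privacy sets: In \cite{NMU}, each server has its own set of messages that it must be unable to distinguish. Storage there is graph based, and the servers do not collude.
\item Privacy levels: Zhou, Tian, Sun and Plank \cite{ZTSP} let the collusion threshold depend on the set of messages. This is the model studied here.
\end{enumerate}

Zhou et al.\ gave a general upper bound and two constructions, the non-uniform successive cancellation (NS) and non-uniform block cancellation (NB) schemes. For one small system they also found a sharper upper bound with computer assistance, which neither construction attains. To our knowledge, these are still the best bounds available.

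\begin{example}
In the motivating example of \cite{ZTSP}, six servers store four videos. No server may learn anything about the request, and no three servers may distinguish between two politically sensitive videos. The bounds of \cite{ZTSP} place the capacity between $36/61\approx0.590$ and $72/115\approx0.626$. We show that it is $342/553\approx0.618$, so both bounds have to be improved.
\end{example}

Our constructions rest on the following observation. When a sensitive message is requested, the non-sensitive messages need only look random to $T_2$ servers. A set of $T_1$ servers may see dependencies among their symbols, provided that the dependencies do not reveal which sensitive message is wanted. Part of the interference from the other sensitive messages can then be aligned with these symbols and removed along with them. For the converse, we combine the recursion of \cite{SJ2,ZTSP} with concavity in the number of unknown sensitive messages. This extends to all parameters the submodularity argument that \cite[Proposition 1]{ZTSP} applies to a single system. For $K_1\ge3$, the capacity remains open outside the regions identified below.

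\medskip
\noindent\textbf{Notations:} We write $i:j$ for $\{i,\dots,j\}$ and $x^+$ for $\max(x,0)$. Let $G_k(x)=1+x+\dots+x^{k-1}$, with $G_0(x)=0$. For a space $\Cc$ of vectors whose coordinates are divided among the servers, $\Cc|_\Tc$ is its projection onto the coordinates of the servers in $\Tc$.

\section{Problem Formulation}

We use the model of \cite{ZTSP}. Each of $N$ servers stores independent messages $W_1,\dots,W_{K_2}$, uniform on $\Fb_q^L$. The designer chooses $q$ and $L$, and entropies are taken to base $q$. To obtain $W_\theta$, the user draws queries $Q^{[\theta]}_{1:N}$ independently of the messages. Server $n$ returns $A_n^{[\theta]}$, a fixed function of its query and the messages, whose length $\ell_n$ is determined by the query. The queries and answers must determine $W_\theta$ without error.

\begin{definition}[Two-level privacy]
A scheme is private if the law of $Q^{[\theta]}_\Tc$ is the same for all $\theta\in1:K_2$ whenever $|\Tc|\le T_2$, and the same for all $\theta\in1:K_1$ whenever $|\Tc|\le T_1$.
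\end{definition}

We call $W_{1:K_1}$ \emph{sensitive} and the other messages \emph{ordinary}. The download cost is $D=\sum_n\mathbb{E}[\ell_n]/L$, and the capacity $C$ is the supremum of the rate $1/D$. A scheme is \emph{linear} if, for every query, the answer is linear in the messages. The supremum of $1/D$ over linear schemes is $C_\lin$.

If $K_1=1$, $K_1=K_2$ or $T_1=T_2$, there is only one effective threshold, and \cite{SJ2} gives the capacity. We therefore assume throughout that
\[
2\le K_1<K_2,\qquad 1\le T_2<T_1\le N.
\]

\section{Main Result}

Put $K=K_1$, $M=K_2-K_1$, and
\[
\alpha=\frac{T_1}{N},\quad \beta=\frac{T_2}{N},\quad \mu=\frac{T_1-T_2}{N-T_2},\quad \lambda=1-\mu,\quad B=G_M(\beta),\quad m=1-\beta^M.
\]
We will often use $1-\alpha=\lambda(1-\beta)$, $\alpha=\mu+\lambda\beta$ and $m=(1-\beta)B$. In this notation, \cite[Theorem 1]{ZTSP} states that
\begin{equation}\label{eq:old}
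G_K(\alpha)+\alpha^{K-1}\beta B\le 1/C\le\min(D_\NS,D_\NB),
\end{equation}
where $D_\NS=G_K(\alpha)+\alpha^KB$ and $D_\NB=\max\{G_K(\alpha)+\beta B,\ B+\beta G_K(\alpha)\}$.

For $s\in1:K$, define
\[
u_s=\frac{G_s(\mu)-m}{(1-\beta)s+\beta G_s(\mu)},\qquad D_s=G_{K-s}(\alpha)+\alpha^{K-s}(B+su_s).
\]
Since $u_1=\beta^M$, the left side of \eqref{eq:old} is $D_1$. Our general scheme is specified by the following data.

\begin{definition}[Profile]
A profile consists of nonnegative rationals $g$ and $w_j,v_j,z_j$ for $j\in1:K$, and a rational $p\in[1-\alpha,1-\beta]$. With
\[
c_j=w_j+z_j,\qquad \pi_j=\frac1B\Big(\frac{v_j}{1-\beta}+z_j+gp^j(1-p)^{K-j}\Big),
\]
they must satisfy
\begin{align}
&g+\frac{1}{1-\beta}\sum_{j=1}^K\binom Kj(v_j+z_j)=B,\tag{P1}\\
&gp+\sum_{j=1}^K\binom{K-1}{j-1}(c_j+v_j)=1,\tag{P2}\\
&(1-\alpha)c_j+\lambda v_j=\alpha c_{j+1}+\mu v_{j+1}+\mathbf 1_{\{j=K-1\}}\,g(p+\alpha-1),&&j\in1:K-1,\tag{P3}\\
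&\beta^M\sum_{j=1}^i\binom{K-1}{j-1}\pi_j\le(1-\beta)\sum_{j=1}^i\binom{K-1}{j-1}w_j,&&i\in1:K.\tag{P4}
\end{align}
Its cost is $B+\sum_j\binom Kjw_j$, and $D_\LA$ is the infimum of the cost over all profiles.
\end{definition}

For fixed $p$, this infimum is a linear program in $3K+1$ variables.

\begin{theorem}\label{thm:main}
Let $2\le K_1<K_2$ and $1\le T_2<T_1\le N$. Then
\[
\max_{s\in1:K}D_s\ \le\ \frac1C\ \le\ D_\LA,
\]
and $D_\LA<\min(D_\NS,D_\NB)$ whenever $T_1<N$. The lower bound on $1/C$ is exact in the following cases.
\begin{enumerate}
\item[(a)] If $K_1=2$, then
\[
\frac1C=\max\Big\{1+\alpha+\alpha\beta B,\ \ B+\frac{2(\mu+\beta^M)}{2-\lambda\beta}\Big\}.
\]
\item[(b)] We have $1/C=D_1$ if $T_1=N$, or if
\begin{equation}\label{eq:low}
\mu m\,G_{K-1}(1-\alpha)\le(1-\alpha)^{K-1}\beta^M.
\end{equation}
\item[(c)] We have $1/C=D_K$ if
\begin{equation}\label{eq:high}
G_K(\mu)\le m+(K+\beta B)\mu^{K-1}
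\end{equation}
and, in addition, either $2T_2\le N$ or $(K-1)\beta^{M+1}\le1-\beta$.
\end{enumerate}
\end{theorem}

The converse is proved in Section \ref{sec:conv}. The layered alignment (LA) scheme of Section \ref{sec:LA} gives $D_\LA$ and parts (b) and (c). Part (a) also needs the nested alignment scheme of Section \ref{sec:NA}. With three sensitive messages, the range between \eqref{eq:low} and \eqref{eq:high} can be settled for linear schemes, under a condition on $T_2$.

\begin{prop}\label{prop:lin}
Let $K_1=3$ and $2\beta^{M+1}\le1-\beta$, which holds whenever $2T_2\le N$. Then
\[
\frac1{C_\lin}=\max(D_1,D_3,D_\lin),\qquad D_\lin=1+\alpha\,\frac{3+3\mu(1+\beta B)+\lambda\beta(B-1)}{3-(3-\alpha)\lambda\beta}.
\]
\end{prop}

We make three comparisons with earlier results.
\begin{enumerate}
\item Substitution gives
\[
D_2-D_1=\frac{\alpha^{K-2}\lambda\beta}{2-\lambda\beta}\big(\mu m-(1-\alpha)\beta^M\big).
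\]
Thus the converse in \eqref{eq:old} is strictly improved whenever $T_1<N$ and $\mu m>(1-\alpha)\beta^M$. For $K_1=2$, it is tight in all other cases.
\item The case $T_1=N$ is included for completeness. The NB scheme attains it when $K\ge B$. In general it can also be obtained by merging the sensitive messages into one long message and applying \cite{NAU}.
\item Table \ref{tab:num} gives numerical values. Its first three rows are systems discussed in \cite{ZTSP}.
\end{enumerate}

\begin{table}[h]
\centering
\caption{The optimal download cost $1/C$}\label{tab:num}
\begin{tabular}{|c|c|c|}\hline
System & Bounds of \cite{ZTSP} & This paper\\\hline
$(3,2:2,1:3)$ & $[1.909,\ 2]$ & $21/11\approx1.909$\\
$(4,2:2,1:4)$ & $[1.656,\ 1.813]$ & $37/22\approx1.682$\\
$(6,3:2,1:4)$ & $[1.597,\ 1.695]$ & $553/342\approx1.617$\\
$(4,3:3,1:5)$ & $[2.488,\ 2.625]$ & $1007/400\approx2.518$\\
$(4,2:3,1:4)$ & $[1.812,\ 1.875]$ & $[20/11,\ 113/62]\approx[1.818,\ 1.823]$\\\hline
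\end{tabular}
\end{table}

\section{A Gentle Start}

\subsection{An example of the LA scheme}

We illustrate the idea on the $(3,2:2,1:3)$ system, leaving the proofs to Section \ref{sec:LA}. Let $L=33$, and let $a,b,c$ denote linear combinations of the symbols of $W_1,W_2,W_3$, respectively. Every server returns $21$ symbols:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Form & $a$ & $b$ & $a+c$ & $b+c$ & $a+b+c$\\\hline
Number & 5 & 5 & 2 & 2 & 7\\\hline
\end{tabular}
\end{center}

\noindent\textbf{Encoding:} To retrieve $W_1$, use the same eleven $c$'s at all servers. Each of the nine $b$'s that accompany a $c$ is an offset common to all servers plus a server-dependent part. These parts and the pure $b$'s are generic combinations of $19$ further symbols of $W_2$. The retrieval of $W_2$ is symmetric. To retrieve $W_3$, take the $33$ $c$'s independent, and generate the $a$'s and the $b$'s from $15$ symbols each.

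\smallskip
\noindent\textbf{Decoding and correctness:} For $W_1$, differences between servers remove the $c$'s and the offsets together. They leave $4$ symbols of form $a$, $4$ of form $b$ and $14$ of form $a+b$. The $15+4=19$ symbols of form $b$ resolve the remaining interference, which yields $15+4+14=33$ symbols of $W_1$. For $W_3$, the pure symbols resolve all interference.

\smallskip
\noindent\textbf{Privacy:} Whether $W_1$ or $W_2$ is requested, two servers see equal $c$'s, $28$ independent $a$'s and $28=9+19$ independent $b$'s. One server always sees $14$, $14$ and $11$ independent symbols of the three messages.

\smallskip
\noindent\textbf{Performance:} The rate is $33/63=11/21$. The profile is $(w_1,v_1,v_2)=(15,4,14)/33$, with all other masses zero.

\subsection{Removing rare failures}

Random coefficients can be degenerate, whereas the model requires exact privacy and zero error. The next lemma, proved in the appendix, closes this gap. Its first step is analogous to the passage from almost $k$-wise independence to exact $k$-wise independence in \cite{AGM}.

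\begin{lemma}\label{lem:round}
Fix $L$ and $d$. Suppose that for all large $q$ there are linear queries over $\Fb_q$, with rational probabilities and $d$ answer symbols per server, such that decoding fails with probability $O(1/q)$ and every privacy constraint holds up to total variation distance $O(1/q)$. Then $C\ge C_\lin\ge L/(Nd)$.
\end{lemma}

\section{Capacity Upper Bounds}\label{sec:conv}

\subsection{Converse proof of Theorem \ref{thm:main}}

For $\Jc\subseteq1:K_2$, let $\psi^\theta_\Jc(t)$ be the average of $H(A^{[\theta]}_\Tc\mid Q^{[\theta]}_{1:N},W_\Jc)/L$ over all sets $\Tc$ of $t$ servers. It has four properties.
\begin{enumerate}
\item[(F1)] It vanishes at $t=0$, and is nondecreasing and concave in $t$, by submodularity of entropy.
\item[(F2)] It does not depend on $\theta$ for $t\le T_2$, nor on $\theta\in1:K$ for $t\le T_1$. Indeed, each entropy is determined by the law of $Q^{[\theta]}_\Tc$.
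\item[(F3)] If $\theta\notin\Jc$, then $\psi^\theta_\Jc(N)=1+\psi^\theta_{\Jc\cup\{\theta\}}(N)$, by correctness.
\item[(F4)] It is submodular in $\Jc$, since $H(A\mid Q,W_\Jc)=H(A,W_\Jc\mid Q)-|\Jc|L$.
\end{enumerate}
For $i\in0:K$, let $x_i$ be the average of $\psi_\Jc(T_2)/\beta$ over $\Jc\subseteq1:K$ with $|\Jc|=K-i$. For $i<K$, let $h_i$ be the average of $\psi^\theta_\Jc(N)$ over the same $\Jc$ and over $\theta\in\Jc$.

\begin{lemma}\label{lem:iter}
The sequence $x_0,\dots,x_K$ is concave, $D\ge x_K$, $x_0\ge B$, and $h_0\ge\beta B$. Moreover,
\begin{align}
x_i&\ge1+h_{i-1},&&i\in1:K,\label{eq:x}\\
h_i&\ge\lambda\beta x_i+\mu(1+h_{i-1})\ge\alpha(1+h_{i-1}),&&i\in1:K-1.\label{eq:h}
\end{align}
\end{lemma}

\begin{proof}
Averaging (F4) gives concavity. By (F1), $D\ge N\psi_\emptyset(1)\ge x_K$. For $\theta\notin\Jc$, (F1) and (F3) give
\[
\psi_\Jc(T_2)/\beta\ \ge\ \psi^\theta_\Jc(N)\ =\ 1+\psi^\theta_{\Jc\cup\{\theta\}}(N)\ \ge\ 1+\psi_{\Jc\cup\{\theta\}}(T_2).
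\]
Averaging the first two relations over sensitive $\Jc$ and $\theta$ gives \eqref{eq:x}. Iterating the whole chain from $\Jc=1:K$ through the $M$ ordinary messages gives $x_0\ge B$. By monotonicity, $h_0\ge\beta x_0\ge\beta B$.

Now take $\Jc\subset1:K$ and sensitive indices $\theta\in\Jc$ and $\theta'\notin\Jc$. Since $T_1=\lambda T_2+\mu N$,
\[
\psi^\theta_\Jc(N)\ge\psi^\theta_\Jc(T_1)=\psi^{\theta'}_\Jc(T_1)\ge\lambda\psi_\Jc(T_2)+\mu\big(1+\psi^{\theta'}_{\Jc\cup\{\theta'\}}(N)\big).
\]
Averaging gives the first inequality of \eqref{eq:h}. The second follows from \eqref{eq:x}.
\end{proof}

Fix $s$ and write $x_s=B+su$. Concavity and $x_0\ge B$ give $x_i\ge B+iu$ for $i\le s$. We claim that
\begin{equation}\label{eq:ind}
1+h_{i-1}\ge\beta B+G_i(\mu)+\beta u\,(i-G_i(\mu)),\qquad i\in1:s.
\end{equation}
For $i=1$ this is $h_0\ge\beta B$. If it holds for some $i<s$, then \eqref{eq:h} gives
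\[
1+h_i\ge\beta B+1+\mu G_i(\mu)+\beta u\,(i-\mu G_i(\mu)),
\]
which is the claim for $i+1$.

By \eqref{eq:x}, $B+su$ is at least the right side of \eqref{eq:ind} at $i=s$. This rearranges to $u\ge u_s$. That right side is nondecreasing in $u$ and equals $B+su_s$ at $u=u_s$. Hence $1+h_{s-1}\ge B+su_s$. Applying \eqref{eq:h} another $K-s$ times gives $D\ge x_K\ge1+h_{K-1}\ge D_s$. \qed

\subsection{Converse proof of Proposition \ref{prop:lin}}

It remains to show that $D\ge D_\lin$ for linear schemes. As in Ingleton's inequality \cite{Ing}, the additional constraint comes from an intersection of subspaces.

Write $\{1,2,3\}=\{\theta,k,l\}$ and fix a realization of $Q^{[\theta]}_{1:N}$. Let $\Cc_i$ be the column space of the coefficients of $W_i$ in all the answers. Let $\Cc_0$ be the sum of these spaces over the ordinary messages, and put $\bar\Cc_i=\Cc_i+\Cc_0$. Conditional entropies of answers are dimensions of projections of sums of these spaces. Consider
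\[
\Vc=\Cc_\theta+(\bar\Cc_k\cap\bar\Cc_l).
\]
By correctness, $\Cc_\theta$ has dimension $L$ and meets $\bar\Cc_k+\bar\Cc_l$ trivially. So $\dim\Vc/L$, averaged over $\theta$ and the queries, equals $1+2h_1-h_2$.

For $|\Tc|=T_2$, the space $\Vc|_\Tc$ lies in the sum of $\bar\Cc_\theta|_\Tc$ and $\bar\Cc_k|_\Tc\cap\bar\Cc_l|_\Tc$. Both summands contain $\Cc_0|_\Tc$. Hence the average of $\dim\Vc|_\Tc/(\beta L)$ is at most $x_1+(2x_1-x_2)-x_0$. On the other hand, $\dim\Vc|_\Tc$ is submodular in $\Tc$, so its average over $\Tc$ is at least $\beta\dim\Vc$. Therefore
\[
1+2h_1-h_2\le3x_1-x_2-x_0.
\]
Together with Lemma \ref{lem:iter}, this yields
\begin{equation}\label{eq:three}
h_2\ge3h_1+2+B-3x_1,\qquad h_1\ge\lambda\beta x_1+\mu(1+\beta B),\qquad h_2\ge\alpha(1+h_1).
\end{equation}
Add these with weights $\lambda\beta$, $3$ and $3(1-\lambda\beta)/\alpha$. The terms in $x_1$ and $h_1$ cancel, leaving $1+h_2\ge D_\lin$. Finally, $D\ge1+h_2$. \qed

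\section{The Layered Alignment Scheme}\label{sec:LA}

\subsection{Specifying slots and beams}\label{sec:frame}

Each server returns one symbol in each of $d$ \emph{slots}. A \emph{position} is a pair (server, slot), and a set of slots is identified with its positions at all $N$ servers. The \emph{mass} of a set of positions, or of a family of vectors, is its size divided by $L$. Thus slots of mass $x$ have positions of mass $\alpha x$ at any $T_1$ servers, and $\beta x$ at any $T_2$ servers. All masses below are rational, and we fix $L$ so that all counts are integers. ``With high probability'' (w.h.p.) means with probability $1-O(1/q)$.

Message $k$ appears only in a set $E_k$ of slots, which does not depend on $\theta$. The user picks a space $\Cc_k$ of vectors supported on $E_k$. The $L$ columns of the $Nd\times L$ coefficient matrix of $W_k$ are then drawn independently and uniformly from $\Cc_k$, and each server receives its own rows. For the desired message, $\Cc_\theta$ consists of all vectors supported on $E_\theta$. Two facts follow.
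\begin{itemize}
\item The law of $Q_\Tc$ is determined by the joint law of the spaces $\Cc_k|_\Tc$. We say that $\Cc_k$ is \emph{full on $\Tc$} if $\Cc_k|_\Tc$ contains every vector supported on $\Tc\times E_k$.
\item Suppose that some $L$ positions of $E_\theta$ support no nonzero vector of the interference space $\sum_{k\ne\theta}\Cc_k$. Then $\Cc_\theta$ has dimension at least $L$ modulo the interference, and $W_\theta$ is decodable w.h.p.
\end{itemize}

A \emph{beam on $X$} is a uniformly random vector supported on the slots $X$. Beams are drawn independently. \emph{Giving} a vector to message $k$ means including it among the generators of $\Cc_k$. A beam given to several messages occupies only one dimension of interference.

Suppose some beams are matched one-to-one with positions in their supports. The corresponding square determinant is a nonzero polynomial in the entries \cite{Edm}, so it is nonzero w.h.p.\ \cite{Sch}. We therefore prove independence by matching all the beams, and fullness by matching all the positions. By Hall's theorem, a fractional matching is enough.

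A slot has \emph{label} $(\Sc,\Rc)$ if it carries exactly the sensitive messages $\Sc$ and the ordinary messages $\Rc$. We call $\Sc$ its \emph{type}. Both of our schemes have the following layout.
\begin{itemize}
\item The \emph{open} slots have $\Rc=\emptyset$. Each nonempty type $\Sc$ has mass $w_{|\Sc|}$ among them.
\item For each $\Rc\ne\emptyset$ there is a \emph{block} of mass $b_\Rc=\beta^{M-|\Rc|}(1-\beta)^{|\Rc|-1}$. A fraction $\pi_{|\Sc|}$ of it has type $\Sc$, where $\pi_0$ denotes the fraction left for the empty type.
\end{itemize}
The block masses are those of the $T_2$-private code of \cite{SJ2}. They sum to $B$, and those with $\Rc$ containing a given ordinary message sum to $1$.

\begin{lemma}\label{lem:ord}
Suppose such a layout satisfies (P4), and let $\theta$ be ordinary. Then the spaces $\Cc_k$ can be chosen so that, w.h.p., $W_\theta$ is decodable and every $\Cc_k$ is full on every set of $T_2$ servers.
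\end{lemma}

\begin{proof}
Use two families of beams.
\begin{itemize}
\item For each label $(\Sc,\Rc)$ with $\Rc\neq\emptyset$ and $\theta\notin\Rc$, take beams of mass $\pi_{|\Sc|}b_\Rc$ on the slots labeled $(\Sc,\Rc)$ or $(\Sc,\Rc\cup\{\theta\})$. Give them to the messages in $\Sc\cup\Rc$.
\item For each nonempty $\Pc\subseteq1:K$, take beams of mass $w_{|\Pc|}$ on the open slots of type $\Pc$ and the slots labeled $(\Sc,\{\theta\})$ with $\Sc\supseteq\Pc$. Give them to the messages in $\Pc$.
\end{itemize}
Match these beams to the positions labeled $(\Sc,\Rc)$ and $(\Pc,\emptyset)$, respectively. This avoids $E_\theta$, which has mass $1$, so $W_\theta$ is decodable w.h.p.

Now fix $T_2$ servers and $k\ne\theta$. Since $b_\Rc=\beta(b_\Rc+b_{\Rc\cup\{\theta\}})$, each group in the first family exactly matches the positions of its support at these servers. This settles ordinary $k$.

For sensitive $k$, the open positions of type $\Pc\ni k$ use mass $\beta w_{|\Pc|}$ of the beams for $\Pc$, leaving $(1-\beta)w_{|\Pc|}$. It remains to match positions of mass $\beta^M\pi_{|\Sc|}$ for each label $(\Sc,\{\theta\})$ with $\Sc\ni k$. By (P4), we can serve the sizes $|\Sc|=1,\dots,K$ in turn, each from leftover beams with $|\Pc|\le|\Sc|$. Between any two sizes, the inclusion graph on the sets containing $k$ is biregular. Spreading each allocation uniformly over the pairs $\Pc\subseteq\Sc$ therefore gives a fractional matching.
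\end{proof}

\subsection{Encoding, decoding, privacy, and performance}

Fix a profile. Divide every block, in the same proportions, into three zones. The following masses are totals over all blocks.
\begin{itemize}
\item The \emph{aligned} zone has mass $v_{|\Sc|}/(1-\beta)$ of each nonempty type $\Sc$.
\item The \emph{plain} zone has mass $z_{|\Sc|}$ of each nonempty type $\Sc$. Slots of empty type make up a fraction $\beta$ of this zone.
\item The \emph{mixed} zone has mass $gp^{|\Sc|}(1-p)^{K-|\Sc|}$ of each type $\Sc$, including the empty one.
\end{itemize}
By (P1) the zones fill the blocks, and the type fractions are the $\pi_j$ of the profile. Lemma \ref{lem:ord} handles ordinary requests. Let $\theta$ be sensitive, and put $\Pc_0=(1:K)\setminus\{\theta\}$. For nonempty $\Pc\subseteq\Pc_0$, let $X_\Pc$ consist of all open, aligned and plain slots of type $\Pc$ or $\Pc\cup\{\theta\}$.

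\medskip
\noindent\textbf{Encoding:} Steps 1, 2 and 4 are carried out independently in each block $\Rc$.
\begin{enumerate}
\item \emph{Aligned zone.} On the slots of each type $\Sc$, take beams of $\beta$ times their mass. Give them to $\Rc\cup(\Sc\setminus\{\theta\})$.
\item \emph{Plain zone.} On the whole zone, take beams of $\beta$ times its mass. Give them to $\Rc$.
\item \emph{Layers.} For each $\Pc\subseteq\Pc_0$ of size $j\ge1$, take beams on $X_\Pc$ of mass $\alpha(c_j+c_{j+1})+\mu(v_j+v_{j+1})$. Give them to $\Pc$.
\item \emph{Mixed zone.} For each $\Pc\subseteq\Pc_0$, including $\emptyset$, take beams on the slots of type $\Pc$ or $\Pc\cup\{\theta\}$, of $\alpha$ times their mass. Let $\Vc_\Pc$ be their span and $\Vc=\bigoplus_\Pc\Vc_\Pc$. Draw independent uniform vectors of $\Vc$, of $\beta$ times the mass of the zone, and give their span $\Lc$ to $\Rc$. Let $\phi$ be uniform among the linear maps that vanish on $\Lc$ and send $\Vc$ to vectors supported on $X_{\Pc_0}$. For each $x\in\Vc_\Pc$, give $x+\phi(x)$ to $\Pc$.
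\end{enumerate}
Every vector given to $k$ is supported on $E_k$. In step 4 this uses $X_{\Pc_0}\subseteq E_k$ for $k\in\Pc_0$.

\medskip
\noindent\textbf{Decoding and correctness:} Consider the mixed zone of one block. Its positions outside $E_\theta$ form a fraction $1-p\le\alpha$ of the support of each $\Vc_\Pc$. So w.h.p.\ $\Vc$ projects onto these positions. Let $\Kc$ be the kernel of this projection. The generators of $\Lc$ project to independent uniform vectors, and $\beta\le1-p$, so $\Lc\cap\Kc=0$ w.h.p. In that event, $\phi$ sends a basis of $\Kc$ to independent beams on $X_{\Pc_0}$. Over all blocks, these new beams have mass at most $g(p+\alpha-1)$.

Match the beams of step 1 to a fraction $\beta$ of their own positions. Match those of step 2 to the plain positions of empty type. Outside the mixed zones, each nonempty type $\Sc$ now has unmatched mass $c_{|\Sc|}+v_{|\Sc|}$. By (P3), the unmatched positions of type $\Pc\subseteq\Pc_0$ accommodate the step 3 beams for $\Pc$, together with the new beams when $\Pc=\Pc_0$.

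Let $Y$ be the set of unmatched positions of $E_\theta$, including those in the mixed zones. By (P2), it has mass $1$. Every interference vector has the form $y+\sum_\Rc(x_\Rc+\phi(x_\Rc))$, where $y$ is a combination of beams from steps 1--3 and $x_\Rc$ lies in the space $\Vc$ of block $\Rc$. If this vector is supported on $Y$, then each $x_\Rc$ lies in its kernel $\Kc$. The vector also vanishes on the matched positions, so w.h.p.\ the matching forces $y=0$ and all $x_\Rc=0$. Hence $W_\theta$ is decodable w.h.p.

\medskip
\noindent\textbf{Privacy:} Let $|\Tc|=T_1$, $k\in\Pc_0$ and $\Pc\ni k$ with $|\Pc|=j$. Match the step 1 beams of types $\Pc$ and $\Pc\cup\{\theta\}$ into $\Tc\times X_\Pc$. Since $(\alpha-\beta)/(1-\beta)=\mu$, the remaining positions have mass $\alpha(c_j+c_{j+1})+\mu(v_j+v_{j+1})$, and step 3 matches them exactly. So w.h.p.\ $\Cc_k|_\Tc$ contains all vectors supported on the non-mixed part of $E_k$. Modulo these vectors $\phi$ disappears, and each $\Vc_\Pc$ projects onto its positions at $\Tc$ w.h.p. Hence every sensitive message is full on $\Tc$ w.h.p.

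The vectors that steps 1 and 2 give to ordinary messages have a law independent of $\theta$. In step 4, w.h.p.\ $\Vc$ projects onto all positions of the zone at $\Tc$. Given such a $\Vc$, the generators of $\Lc$ project to independent uniform vectors on these positions, whatever $\theta$ is. Thus the laws of $Q^{[\theta]}_\Tc$ for $\theta\in1:K$ agree up to $O(1/q)$.

In each zone the ordinary messages receive exactly enough vectors to match the positions at $T_2$ servers. So on any $T_2$ servers all messages are full w.h.p., as they are in Lemma \ref{lem:ord}. This gives the second privacy constraint up to $O(1/q)$.

\medskip
\noindent\textbf{Performance:} The total mass of the slots is the cost of the profile. Lemma \ref{lem:round} gives $1/C\le1/C_\lin\le D_\LA$.

\subsection{Choosing the profile}\label{sec:prof}

Let $\sigma_j(x)=x^{K-j}(1-x)^{j-1}$, with $0^0=1$. These are the layer sizes of \cite{SJ2}, and they satisfy
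\[
\sum_j\binom{K-1}{j-1}\sigma_j(x)=1,\qquad\sum_j\binom Kj\sigma_j(x)=G_K(x),\qquad(1-x)\sigma_j(x)=x\sigma_{j+1}(x).
\]
Masses that are not mentioned below are zero.

\medskip
\noindent\textbf{Improving on NB, and the case $T_1=N$.} Let $\eta=m/G_K(\alpha)$, $z_j=\eta\sigma_j(\alpha)$ and $w_j=(1-\eta)\sigma_j(\alpha)$. Then (P1)--(P3) hold. Every inequality in (P4) is strict, because $\beta^M<G_K(\alpha)-m$. The cost is $G_K(\alpha)+\beta B\le D_\NB$. If $T_1=N$, this cost equals every $D_s$, and the theorem is proved in that case. From now on, let $T_1<N$.

Then $\mu<\alpha$, so $\eta'=m/G_K(\mu)$ exceeds $\eta$. The choice $v_j=\eta'\sigma_j(\mu)$, $w_j=(1-\eta')\sigma_j(\alpha)$ satisfies (P1)--(P3) at a smaller cost. A convex combination with small positive weight on this second choice still satisfies (P4). Hence $D_\LA<D_\NB$.

\medskip
\noindent\textbf{Improving on NS, and part (b).} For rational $\delta\in[0,\mu m]$, let
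\[
g=B,\quad p=1-\alpha+\frac\delta B,\quad\kappa=1-\lambda m+\frac{1-\alpha}{\alpha}\delta,\quad w_j=\kappa\sigma_j(\alpha)-\mathbf 1_{\{j=K\}}\frac\delta\alpha.
\]
Then (P1)--(P3) hold, and the cost is $B+\kappa G_K(\alpha)-\delta/\alpha=D_\NS-\alpha^{K-1}\delta$.

To check (P4), let $\Phi_i(x)$ be the probability that a binomial variable with parameters $(K-1,x)$ is less than $i$. The left side of (P4) is $\beta^Mp\,\Phi_i(p)$, which is at most $\beta^M(1-\beta)\Phi_i(1-\alpha)$. The right side is at least $(1-\beta)(\kappa-\delta/\alpha)\Phi_i(1-\alpha)$. Since $\kappa-\delta/\alpha=1-pB\ge\beta^M$, (P4) holds.

The only remaining requirement is $w_K\ge0$. It holds for small $\delta>0$, so $D_\LA<D_\NS$. At $\delta=\mu m$ the cost is $D_1$ and $\kappa=\beta^M+\mu m/\alpha$. There $w_K\ge0$ is equivalent to \eqref{eq:low}, which proves (b).

\medskip
\noindent\textbf{Part (c).} Given $\bar v_1,\dots,\bar v_K\ge0$, set $v_j=\bar v_j$ for $j<K$, $v_K=0$, $g=\bar v_K/(1-\beta)$ and $p=1-\beta$. Conditions (P1)--(P3) become
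\begin{equation}\label{eq:red}
\sum_j\binom Kj\bar v_j=m,\quad\sum_j\binom{K-1}{j-1}(w_j+\bar v_j)=1,\quad(1-\alpha)w_j+\lambda\bar v_j=\alpha w_{j+1}+\mu\bar v_{j+1}.
\end{equation}
Put $V=\sum_{j<K}\binom{K-1}{j-1}\bar v_j$ and $\Delta=\sum_{j<K}\binom{K-1}{j}\bar v_j$. Then \eqref{eq:red} gives
\[
\sum_j\binom{K-1}{j-1}w_j=\beta^M+\Delta,\qquad B\sum_j\binom{K-1}{j-1}\pi_j=m-\Delta+\frac{\beta V}{1-\beta}.
\]
So the case $i=K$ of (P4) is equivalent to
\begin{equation}\label{eq:load}
\beta^{M+1}V\le(1-\beta)\Delta.
\end{equation}
Term by term, $V\le(K-1)\Delta$. Thus \eqref{eq:load} holds if $(K-1)\beta^{M+1}\le1-\beta$.

Now take
\begin{equation}\label{eq:pure}
w_1=u_K,\qquad\bar v_j=(1-\beta u_K)\sigma_j(\mu)-\mathbf 1_{\{j=1\}}(1-\beta)u_K.
\end{equation}
These values solve \eqref{eq:red}, whose first equation becomes the definition of $u_K$. The cost is $D_K$. We have $\bar v_j>0$ for $j\ge2$, and $\bar v_1\ge0$ is equivalent to \eqref{eq:high}. Since $w_j=0$ for $j\ge2$, all of (P4) follows from \eqref{eq:load}.

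It remains to verify \eqref{eq:load} when $\beta\le1/2$, and for this $V\le2\Delta$ is enough. We already have it for $K\le3$. For $K\ge4$, put $r=\lambda/\mu$. The last equation of \eqref{eq:red} gives $\bar v_2\ge(1-\beta)ru_K$, and $\bar v_j=r\bar v_{j-1}$ for $j\ge3$. Since $u_K\ge\Delta\ge3\bar v_2$, we get $r\le2/3$. The terms $j=1,2$ of $V$ sum to at most $\Delta$, and the others sum to at most $r\Delta$. This proves (c).

\medskip
\noindent\textbf{Achievability in Proposition \ref{prop:lin}.} By (b) and (c), we may assume that $T_1<N$ and that \eqref{eq:low} and \eqref{eq:high} both fail. We solve \eqref{eq:red} with $w_3=\bar v_1=0$. Take $(w_2,\bar v_2)$ proportional to $(1-t,t)$ with $t\in[0,1]$. The last equation of \eqref{eq:red}, for $j=1,2$, determines $w_1,\bar v_3>0$, and the second equation fixes the scale. Then $m(t)=3\bar v_2+\bar v_3$ is a continuous fractional linear function with rational coefficients, and
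\[
m(0)=\frac{(1-\alpha)^2}{(1-\alpha)^2+\mu(2-\alpha)},\qquad m(1)=\frac{(1-\alpha)(1+2\mu)}{1-\beta+\beta\mu^2}.
\]
The failure of \eqref{eq:low} and \eqref{eq:high} says that $m(0)<m<m(1)$. So $m(t)=m$ for some rational $t$.

For $i=2,3$, (P4) follows from \eqref{eq:load}. For $i=1$, note that $\alpha w_2\le(1-\alpha)w_1$, and hence
\[
\beta^M\le w_1+2w_2\le\frac{2-\alpha}{\alpha}w_1\le\frac{w_1}{\alpha^2}.
\]
Thus $w_1\ge\beta^{M+2}$, which suffices because $\pi_1\le(1-\beta)\beta^2$.

Finally, set $x_1=B+w_1+2w_2$, $h_1=\beta B+w_1+w_2+\bar v_2$ and $h_2=h_1+w_1$. By \eqref{eq:red}, these numbers satisfy \eqref{eq:three} with equality, and the cost $B+3w_1+3w_2$ equals $1+h_2$. The cost is therefore $D_\lin$. \qed

\section{The Nested Alignment Scheme}\label{sec:NA}

For $K=2$, condition \eqref{eq:low} reads $\mu m\le(1-\alpha)\beta^M$, and \eqref{eq:high} is the reverse inequality. To prove (a), it remains to achieve $D_2$ under \eqref{eq:high}, with $T_1<N$ and no restriction on $\beta$. The aligned zone may put a sensitive message in too many slots for (P4) to hold. We now obtain the same alignment with sets $E_1,E_2$ of mass exactly $1$.

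\subsection{Specifying the slots}

Take $u=u_2$ and $\bar v_1\ge0$, $\bar v_2>0$ from \eqref{eq:pure}, and put
\[
e=\bar v_1+\bar v_2,\qquad f=\frac{\bar v_1}{1-\beta},\qquad f_0=\frac{\bar v_2}{1-\beta},\qquad\tau=(e-f)^+\le(1-\beta)f_0.
\]
By \eqref{eq:red},
\begin{equation}\label{eq:two}
2f+f_0=B,\qquad u=1-e=\beta^M+\bar v_1,\qquad\mu e=\bar v_1+(1-\alpha)u.
\end{equation}
Each sensitive message has its own open slots, of mass $w_1=u$, and $w_2=0$. Within blocks we again state total masses, of which block $\Rc$ receives the share $b_\Rc/B$.

Each block has zones $F_1,F_0,F_2$ of masses $f,f_0,f$. For $k=1,2$, the set $E_k$ contains mass $\min(e,f)$ of $F_k$, mass $\tau$ of $F_0$, and nothing of $F_{3-k}$. Inside $F_0$, the sets $E_1$ and $E_2$ overlap in mass $\tau^2/f_0$. Thus $E_k$ has mass $u+e=1$.

Here $\pi_1+\pi_2=e/B$, so (P4) reduces to $\beta^M(1-u)\le mu$, that is, $u\ge\beta^M$. This holds by \eqref{eq:two}, and Lemma \ref{lem:ord} handles ordinary requests.

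\subsection{Encoding, decoding, privacy, and performance}

By symmetry, let $\theta=1$. Put
\[
\iota=\lambda\beta e,\qquad\iota_1=\min(\iota,\beta f),\qquad\iota_0=\iota-\iota_1=\beta(\lambda e-f)^+\le\beta\tau.
\]

\noindent\textbf{Encoding:} Draw families I--V separately in each block $\Rc$, and family VI once.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Family & Support & Mass & Given to\\\hline
I & $F_0\cap E_2$ & $\iota_0$ & $\Rc\cup\{2\}$\\
II & $F_0$ & $\beta f_0-\iota_0$ & $\Rc$\\
III & $F_0\cup F_1$ & $\beta f$ & $\Rc$\\
IV & $(F_0\cup F_2)\cap E_2$ & $\iota_1$ & $\Rc\cup\{2\}$\\
V & $F_0\cup F_2$ & $\beta f-\iota_1$ & $\Rc$\\
VI & all of $E_2$ & $\alpha-\iota$ & $\{2\}$\\\hline
\end{tabular}
\end{center}
By \eqref{eq:two}, the mass of VI is $\alpha u+\mu e=u+\bar v_1$.

\medskip
\noindent\textbf{Decoding and correctness:} It is enough to match all beams outside $E_1$. The supports of I, II and III are nested. Their parts outside $E_1$ have masses
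\[
\tau(1-\tau/f_0)\ge\beta\tau\ge\iota_0,\qquad f_0-\tau\ge\beta f_0,\qquad f_0+f-e=\beta(f_0+f).
\]
So these three families can be matched, in order, into $(F_0\cup F_1)\setminus E_1$.

Family V can cover $F_2\setminus E_2$, which has mass $(f-e)^+$. Indeed, $(1-\lambda\beta)e\ge\mu e\ge(1-\beta)f$ gives $\beta f-\iota_1\ge f-e$. Families IV and V have total mass $\beta f\le f$, so their remaining beams fit into $F_2\cap E_2$. The rest of $F_2$ lies in $E_2$ and has mass $\bar v_1$. Together with the open slots of $W_2$, it accommodates VI.

\medskip
\noindent\textbf{Privacy:} Let $|\Tc|=T_1$. Families I, IV and VI have total mass $\alpha$, which is the mass of $\Tc\times E_2$. Since $\iota_0\le\alpha\tau$ and $\iota\le\alpha e$, they can be matched to these positions in that order. So $\Cc_2$ is full on $\Tc$ w.h.p., and $\Cc_1$ is always full.

For the ordinary messages, fix a block. Replace I by beams I$'$ on $F_0$, and IV by beams IV$'$ on $F_0\cup F_2$, keeping the masses. The resulting \emph{reference family} has mass $\beta f_0$ on $F_0$ and mass $\beta f$ on each of $F_0\cup F_1$ and $F_0\cup F_2$. Its law is the same for $\theta=1$ and $\theta=2$. We show that its span and the span of I--V have the same law at $\Tc$, up to $O(1/q)$.

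Let $Y=\Tc\times((F_0\cup F_2)\setminus E_2)$. Its mass is $\alpha\beta(f_0+f)=\beta(f_0+f)-\iota$, the total mass of II and V. These two families match $Y$ perfectly:
\begin{itemize}
\item If $\tau>0$, then $F_2\subseteq E_2$, so $Y$ lies in the supports of both.
\item If $\tau=0$, then II fits into $\Tc\times F_0$, and V takes the rest.
\end{itemize}
So w.h.p.\ II and V restrict to a basis on $Y$. Work at the servers $\Tc$, and subtract from each beam of I$'$ and IV$'$ the unique combination of II and V that agrees with it on $Y$. This preserves the span. The subtracted vector is independent of the beam's coordinates in $E_2$, so those coordinates remain independent and uniform. If I$'$ is nonempty, then $\iota_1=\beta f$ and V is empty, so the modified beams of I$'$ stay in $F_0$. The modified beams therefore have exactly the laws of I and IV, independently of the other families. This proves the claim. As the blocks are independent, $T_1$-privacy holds up to $O(1/q)$.

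The reference family matches the positions of its block at any $T_2$ servers. Hence all messages are full there w.h.p., as in Lemma \ref{lem:ord}.

\medskip
\noindent\textbf{Performance:} The total mass is $B+2u_2=D_2$. Lemma \ref{lem:round} completes the proof of part (a), and of Theorem \ref{thm:main}. \qed

\section{Conclusion}

We determined the capacity of two-level PIR with two sensitive messages, and in two explicit regions for any number of them. In every case with $2\le K_1<K_2$ and $T_2<T_1<N$, the rates of \cite{ZTSP} are strictly improved. The general capacity for $K_1\ge3$ remains open. The $(4,2:3,1:4)$ system is a concrete test case: linear schemes have optimal cost $113/62$, while our converse for arbitrary schemes gives $20/11$. Closing this gap requires a nonlinear scheme or a stronger information inequality.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:round}]
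A query is a $d\times K_2L$ matrix. Let $P_\theta$ be the law of the $N$ queries.

\emph{Exact privacy.} Let $Z_n$ act on signed measures by replacing the $n$-th query with the zero matrix. These operators are commuting idempotents. For $\Uc\subseteq1:N$, put
\[
\Gamma_\Uc=\prod_{n\in\Uc}(1-Z_n)\prod_{n\notin\Uc}Z_n,\qquad\text{so that}\qquad\sum_\Uc\Gamma_\Uc=1.
\]
For a signed measure $\nu$, the $\ell_1$ norm of $\Gamma_\Uc\nu$ is at most $2^{|\Uc|}$ times that of the $\Uc$-marginal of $\nu$. The $\Tc$-marginal of $\Gamma_\Uc\nu$ vanishes unless $\Uc\subseteq\Tc$.

Let $T(\theta)$ be $T_1$ for sensitive $\theta$ and $T_2$ otherwise, and set
\[
\nu_\theta=\sum_{|\Uc|\le T(\theta)}\Gamma_\Uc(P_1-P_\theta).
\]
Then $\|\nu_\theta\|_1=O(1/q)$. Moreover, $P_\theta+\nu_\theta$ has total mass $1$ and the same marginals as $P_1$ on all sets of at most $T(\theta)$ servers. Let $\rho$ be the sum of the negative parts of all the $\nu_\theta$. The measures
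\[
P'_\theta=\frac{P_\theta+\nu_\theta+\rho}{1+\|\rho\|_1}
\]
are rational probability laws that satisfy both privacy constraints exactly. Under each of them, decoding fails with probability at most some $\epsilon=O(1/q)$.

\emph{Zero error.} Let $J$ be a common denominator of these probabilities, and let $J'=\lceil(1-\epsilon)J\rceil$. Work over an extension of $\Fb_q$ with at least $J$ elements. Each message now consists of $J'$ stripes of length $L$, which the servers encode into $J$ stripes with a fixed Reed--Solomon code. The user lists $J$ query tuples whose empirical distribution is exactly $P'_\theta$, and assigns them to the coded stripes in uniformly random order.

A set $\Tc$ of servers sees a uniformly random ordering of a multiset determined by the $\Tc$-marginal of $P'_\theta$. Privacy is therefore exact. Decodability is a rank condition on the queries, so it is known to the user and is unaffected by the field extension. At least $J'$ coded stripes of $W_\theta$ are always decoded, and they determine $W_\theta$. The scheme is linear and has rate at least $(1-\epsilon)L/(Nd)$. Letting $q\to\infty$ proves the lemma.
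\end{proof}

\end{document}
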